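\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathrsfs}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Proof}{\noindent {\bf Proof: }\ }
\newcommand{\real}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\leb}{\mathrm{Leb}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\scrg}{\mathscr{G}}

\title{An iterated-logarithm limit on the ratios of the scale parameters
for strong consistency of MLE in finite location-scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The maximum likelihood estimator (MLE) of a finite location-scale mixture is often defined by keeping
the ratios of the scale parameters above a bound $b_n$, where $n$ is the sample size.
It has been stated that consistency is lost once $b_n$ decreases faster than $\exp(-n)$.
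We show that this is false in general and find the actual limit.
Suppose that the component densities are bounded, almost everywhere continuous and
$O(|x|^{-\beta})$ with $\beta>1$, and that the true density has $K\ge2$ components.
Let $b_n=\exp(-cn\log_{K-1}n)$, where $\log_k$ is the $k$ times iterated logarithm.
If $c>1/(\beta-1)$, the MLE is inconsistent.
For every $\beta$ and every number $M$ of fitted components, we construct a positive, symmetric,
real-analytic component density for which the MLE is strongly consistent whenever $0<c<1/(\beta-1)$,
at every true mixture with $2\le K\le M$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f_1,\dots,f_M$ be probability densities on $\real$, not necessarily equal. We study the mixture
\[
 f(x;\theta)\equiv\sum_{m=1}^M\alpha_m f_m(x;\mu_m,\sigma_m),\qquad
 f_m(x;\mu,\sigma)\equiv\frac1\sigma f_m\Bigl(\frac{x-\mu}{\sigma}\Bigr),
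\]
whose parameter $\theta$ consists of the weights $\alpha_m$, the locations $\mu_m$ and the scales $\sigma_m$.
For $M\ge2$ the likelihood is unbounded, because one component can shrink onto an observation.
For normal mixtures \citet{H1985} removed this difficulty by requiring $\sigma_m/\sigma_{m'}\ge b$ for all $m,m'$.
He asked how fast $b=b_n$ may tend to zero with the sample size.

\citet{TCZ} allowed $\log(1/b_n)=O((\log n)^2)$ for normal mixtures.
\citet{T2006,T2009} allowed $b_n=\exp(-n^d)$, $0<d<1$, for general bounded components with tails
$O(|x|^{-\beta})$, $\beta>2$. That work builds on \citet{TT2005,TT2006}, where the scales themselves are bounded from below.
Related consistency theorems are given by \citet{CTZ2008} for penalized normal mixtures, possibly with too many components,
and by \citet{LLLP2019} for a common scale and $\beta>1$.

In the opposite direction, \citet{T2006} considers $b_n=\exp(-n^r)$, $r>1$, and concludes that
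a bound decreasing faster than $\exp(-n)$ destroys consistency.
The same conclusion appears in \citet[section 4.1]{T2009} and, for the scales themselves,
in section 5 of the full version of \citet{TT2006}.
The reasoning is that a component which shrinks onto one observation adds $\log(1/b_n)$ to the log likelihood,
while the loss on the other observations is of order $n$.

The loss can be of larger order, and we determine how large.
Suppose that $k$ components are left to account for the sample.
If $k=1$, that component may have to be as wide as the sample, about $n^{1/(\beta-1)}$,
which costs $n\log n/(\beta-1)$.
A second component of width $(\log n)^{1/(\beta-1)}$ can take over all but a fraction $O(1/\log n)$
of the observations, and the cost falls to $n\log\log n/(\beta-1)$.
Each further component adds one logarithm. If the true density has $K\ge2$ components, this suggests the limit
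\begin{equation}
 \log\frac1{b_n}\sim\frac{n\log_{K-1}n}{\beta-1},
 \label{eq:limit}
\end{equation}
where $\log_k$ is the $k$ times iterated logarithm.

We prove that no model with bounded, almost everywhere continuous components and tails $O(|x|^{-\beta})$, $\beta>1$,
can go beyond (\ref{eq:limit}). Our main result is an explicit location-scale family which attains (\ref{eq:limit}),
including the constant, at every true parameter with $K\ge2$. The number $K$ need not be known.
This family has oscillating tails, but the rate $\exp(-n)$ is exceeded in an elementary model as well:
for a mixture of an exponential density and a reflected one, the critical order of $\log(1/b_n)$ is $n\log\log n$.
We know of no earlier consistency theorem with $\log(1/b_n)/n\to\infty$.
For normal mixtures with $K\ge2$ such rates are impossible; see section~\ref{sec:conclusion}.

Section~\ref{sec:notation} fixes the notation and the assumptions.
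The theorems are stated in section~\ref{sec:main} and proved in section~\ref{sec:proof}.
Section~\ref{sec:conclusion} contains closing remarks.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Notation}

Fix $M\ge2$. The parameter space $\Theta$ is given by $\alpha_m\ge0$, $\sum_m\alpha_m=1$, $\mu_m\in\real$ and $\sigma_m>0$.
Let $\scrg_k$ be the set of subprobability densities obtained by keeping at most $k$ of the $M$ terms of some $f(x;\theta)$.
Densities which agree almost everywhere are identified.

The observations $x_1,x_2,\dots$ are independent with density $f_0=f(\cdot\,;\theta_0)$, $\theta_0\in\Theta$.
We write $P_0$ and $E_0$ for the true distribution and expectation, $P_n$ for the empirical distribution, and
$\ell_n(\theta)\equiv\sum_{i=1}^n\log f(x_i;\theta)$. The true number of components is
\[
 K\equiv\min\{k\mid f_0\in\scrg_k\}\le M .
\]
Throughout the paper $0<b_n\le1$ and $b_n\to0$. We put
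\[
 L_n\equiv\log\frac1{b_n},\qquad
 \Theta_{b_n}\equiv\Bigl\{\theta\in\Theta\Bigm|\min_{m,m'}\frac{\sigma_m}{\sigma_{m'}}\ge b_n\Bigr\},\qquad
 S_n\equiv\sup_{\theta\in\Theta_{b_n}}\ell_n(\theta).
\]
Since discontinuous components are allowed, the supremum need not be attained.
By the MLE we mean any $\hat\theta_n\in\Theta_{b_n}$ with $\ell_n(\hat\theta_n)\ge S_n-1$, and our results hold for every such choice.
Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that, with probability one, $S_n$ is finite for large $n$.

Iterated logarithms of the sample size are abbreviated as
\[
 \lambda_0\equiv n,\qquad \lambda_{j+1}\equiv\log\lambda_j .
\]

\subsection{Identifiability and strong consistency of estimators}

Different parameters can give the same mixture, so we follow \citet{R1981} and \citet{T2006}.
Let $\Theta(\theta)$ be the set of parameters with the same density as $\theta$, and let $\Theta_0\equiv\Theta(\theta_0)$.
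The distance between two sets is the infimum of the Euclidean distances between their points.

\begin{definition}
 We call $\hat\theta_n$ strongly consistent if $\dist(\Theta(\hat\theta_n),\Theta_0)\to0$ with probability one.
\end{definition}

Changing $(\mu,\sigma)$ by at most $\epsilon$ changes $\mu+\sigma z$ by at most $\epsilon(1+|z|)$.
Hence the mixture distribution is a uniformly continuous function of $\theta$ in the L\'evy metric.
In particular, strong consistency implies that the fitted distribution converges weakly to $P_0$.
Our negative results exclude even this weaker property.

\subsection{Preliminaries}

We use two conditions on the components.

\begin{assumption}
 \label{as:tail}
 There are $v\ge1$ and $\beta>1$ such that $f_m(z)\le v(1+|z|)^{-\beta}$ for all $z$ and $m$.
\end{assumption}

\begin{assumption}
 \label{as:cont}
 Each $f_m$ is Borel measurable and continuous at almost every point.
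\end{assumption}

Assumption~\ref{as:tail} with $\beta>2$ is equivalent to assumption 5 of \citet{T2006}.
Assumption~\ref{as:cont} follows from assumption 3 of that paper, on taking $\alpha_m=1$ and varying $\mu_m$.
Thus we cover every model of the following theorem, which we quote only for comparison.

\begin{thm}{\rm (\citet{T2006})}
 \label{thm:tanaka}
 Let assumption~\ref{as:tail} hold with $\beta>2$, together with the measurability, continuity and integrability
 conditions in assumptions 2--4 of that paper. If $K=M$ and $b_n=b_0\exp(-n^d)$ with $b_0>0$ and $0<d<1$,
 then the MLE is strongly consistent.
\end{thm}

From now on $a\equiv\beta-1$. Assumption~\ref{as:tail} gives
\begin{equation}
 f_m(x;\mu,\sigma)\le h(x;\mu,\sigma)\equiv\frac{v\sigma^{a}}{(\sigma+|x-\mu|)^{\beta}}\le\frac{v}{\sigma+|x-\mu|}.
 \label{eq:envelope}
\end{equation}
It also gives $u_0\equiv\sup f_0<\infty$ and $P_0(|x|>t)=O(t^{-a})$.
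Moreover $E_0|\log f_0|<\infty$, since $f_0|\log f_0|=O(f_0^{\,q})$ for $1/\beta<q<1$.

\section{Main results}
\label{sec:main}

Put $T_n\equiv n/\log n$. We say that the $m$-th component is \emph{collapsed} if $\sigma_m\le\exp(-T_n)$.
Let $\kappa_n(\theta)$ be the number of components which are not collapsed. For $k\ge1$ define
\[
 \Lambda_{n,k}^{+}\equiv\frac{n(\lambda_k+3\lambda_{k+1})}{\beta-1},\qquad
 \Lambda_{n,k}^{-}\equiv\frac{n(\lambda_k-4\beta\lambda_{k+1})}{\beta-1}.
\]
Both are asymptotic to $n\log_kn/(\beta-1)$. The first theorem applies to all models.

\begin{thm}
 \label{thm:limit}
 Suppose that assumptions~\ref{as:tail} and~\ref{as:cont} hold. Then the following hold with probability one.
 \begin{enumerate}
  \item[\rm(i)] Let $1\le k\le M-1$. For all large $n$ such that $L_n\ge\Lambda^+_{n,k}$, we have $\kappa_n(\hat\theta_n)\le k$.
  \item[\rm(ii)] If $K\ge2$ and $L_n\ge\Lambda^+_{n,K-1}$ for infinitely many $n$, then the fitted distribution
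  does not converge weakly to $P_0$.
 \end{enumerate}
\end{thm}

The second theorem shows that this limit is attained. Given $\beta>1$ and $M\ge2$, put
$\delta\equiv1/(4M^2)$, $\varphi(z)\equiv z^4+z^2$ and
\begin{equation}
 f_*(z)\equiv\frac{C_*}{(1+z^2)^{\beta/2}}
 \exp\Bigl[-\exp\bigl\{z^2\bigl(\cos(2\pi\delta)-\cos(2\pi\varphi(z))\bigr)\bigr\}\Bigr],
 \label{eq:kernel}
\end{equation}
where $C_*$ is the normalizing constant. This density is positive, symmetric and real-analytic.
It satisfies assumptions~\ref{as:tail} and~\ref{as:cont}, and for $\beta>2$ it satisfies all the regularity conditions
of theorem~\ref{thm:tanaka}. Its tails resemble a comb: they are of order $|z|^{-\beta}$ on teeth which fill
a proportion $2\delta$ of the line, and extremely small between the teeth.

\begin{thm}
 \label{thm:attained}
 Let $f_1=\dots=f_M=f_*$, and let $\theta_0\in\Theta$ be arbitrary. Then the following hold with probability one.
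 \begin{enumerate}
  \item[\rm(i)] Let $1\le k\le K-1$. For all large $n$ such that $L_n\le\Lambda^-_{n,k}$, we have $\kappa_n(\hat\theta_n)\ge k+1$.
  \item[\rm(ii)] If $K=1$, or if $K\ge2$ and $L_n\le\Lambda^-_{n,K-1}$ for all large $n$, then
  \[
   \dist(\hat\theta_n,\Theta_0)\to0,\qquad \int|f(x;\hat\theta_n)-f_0(x)|\,\rmd x\to0 .
  \]
 \end{enumerate}
 In particular, if $L_n\le\Lambda^-_{n,M-1}$ for all large $n$, the MLE is strongly consistent at every $\theta_0\in\Theta$.
\end{thm}

In this family the components collapse one at a time as the constraint is relaxed.
If $2\le k\le K-1$ and $\Lambda^+_{n,k}\le L_n\le\Lambda^-_{n,k-1}$, the two theorems show that
eventually exactly $k$ components of the MLE are not collapsed.

The last theorem treats an elementary model, which also satisfies the regularity conditions of theorem~\ref{thm:tanaka}.
The true density may, for example, be the Laplace density.

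\begin{thm}
 \label{thm:exp}
 Let $M=2$, $f_1(z)=e^{-z}1_{[0,\infty)}(z)$ and $f_2(z)=f_1(-z)$, and let both true weights be positive.
 If $L_n/n-\log\log n\to-\infty$, then the MLE is strongly consistent.
 If $\limsup_n(L_n/n-\log\log n)=\infty$, then with probability one the fitted distribution does not converge weakly to $P_0$.
\end{thm}

\section{Proof}
\label{sec:proof}

In subsection~\ref{sec:partition} we divide $\Theta_{b_n}$ according to the value of $\kappa_n$ and show that
consistency is decided by the part in which the MLE lies. Theorem~\ref{thm:limit} follows at once.
In subsection~\ref{sec:deduce} we reduce theorem~\ref{thm:attained} to one lemma, which is proved in
subsection~\ref{sec:key}. Subsection~\ref{sec:exp} deals with theorem~\ref{thm:exp}.

All implied constants may depend on the model and on $\theta_0$, but not on $n$ or $\theta$.
The value of a component at $x$ means $f_m(x;\mu_m,\sigma_m)$, without its weight.
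Thus $f(x;\theta)$ is at most the largest of these values.

\subsection{Partitioning the parameter space}
\label{sec:partition}

Here we use only assumptions~\ref{as:tail} and~\ref{as:cont}.
With probability one, $n^{-1}\ell_n(\theta_0)\to E_0\log f_0$, and for all large $n$
\begin{equation}
 \min_{i<i'\le n}|x_i-x_{i'}|\ge2n^{-4},\qquad
 \max_{i\le n}|x_i|\le(n\lambda_1^2)^{1/a},\qquad
 \sup_{J}|P_n(J)-P_0(J)|\le n^{-1/3},
 \label{eq:good}
\end{equation}
where $J$ ranges over intervals. All three bounds follow from the Borel--Cantelli lemma.
The first fails with probability $O(n^{-2})$. For the second we use
$\sum_{i\ge2}P_0(|x|^a>i(\log i)^2)<\infty$, and for the third the Dvoretzky--Kiefer--Wolfowitz inequality.
We argue on a fixed sample sequence with these properties.
The use of the spacings and the extremes of the sample to control narrow components is taken from \citet{T2006,T2009}.

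Fix $A\equiv9\beta/a+2/a^2$. We call a component \emph{moderate} if
\[
 n^{-A}\le\sigma_m\le n^A,\qquad |\mu_m|\le n^A .
\]
For large $n$ a collapsed component is not moderate. Define
\[
 I(\theta)\equiv\{i\le n\mid |x_i-\mu_m|<n^{-4}\text{ for some }m\},\qquad
 N_n(\theta)\equiv\sum_{i\notin I(\theta)}\max\{-\log f(x_i;\theta),0\}.
\]
By (\ref{eq:good}) each component contributes at most one index to $I(\theta)$.

\begin{lem}
 \label{lem:upper}
 For all large $n$ and all $\theta\in\Theta_{b_n}$ the following hold.
 \begin{enumerate}
  \item[\rm(a)] At every $x_i$ with $i\notin I(\theta)$, each collapsed component is at most $\exp(-aT_n/2)$,
  and each component which is not moderate is at most $n^{-1/a}$.
  \item[\rm(b)] If $\kappa_n(\theta)=k\ge1$, then
  \begin{align}
   \ell_n(\theta)&\le(M-k)L_n+\sum_{i\notin I(\theta)}\log f(x_i;\theta)+O(T_n)\label{eq:up1}\\
   &\le(M-k)L_n-N_n(\theta)+O(n).\label{eq:up2}
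  \end{align}
  \item[\rm(c)] If $\kappa_n(\theta)=0$, then $\ell_n(\theta)\le(M-1)L_n-n^{3/2}$.
 \end{enumerate}
\end{lem}

\Proof
(a) By (\ref{eq:envelope}) and the choice of $A$,
\begin{equation}
 \sigma<n^{-A},\ |x-\mu|\ge n^{-4}\quad\Longrightarrow\quad
 h(x;\mu,\sigma)\le v\sigma^an^{4\beta}\le\sigma^{a/2}\le n^{-1/a}.
 \label{eq:narrow}
\end{equation}
If $\sigma>n^A$ or $|\mu|>n^A$, then (\ref{eq:envelope}) and (\ref{eq:good}) give
$h(x_i;\mu,\sigma)\le2vn^{-A}\le n^{-1/a}$.

(b) Some scale exceeds $e^{-T_n}$, so every scale exceeds $e^{-T_n-L_n}$.
At most $M-k$ observations are closer than $n^{-4}$ to the location of a collapsed component,
and at these $f\le ve^{T_n+L_n}$. At the other observations indexed by $I(\theta)$ we have $f\le ve^{T_n}$,
by (\ref{eq:narrow}). This proves (\ref{eq:up1}).

Fix $0<\eta\le1$ and let $\sigma\ge n^{-A}$. The function $\log(1+h(\cdot\,;\mu,\sigma)/\eta)$ is nonnegative and
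$O(\log n)$, and its upper level sets are intervals. Integrating the last bound of (\ref{eq:good}) over the levels, we get
\begin{equation}
 \frac1n\sum_{i=1}^n\log\Bigl(1+\frac{h(x_i;\mu,\sigma)}\eta\Bigr)
 \le u_0\int\log\Bigl(1+\frac{h(x;0,\sigma)}\eta\Bigr)\rmd x+O(n^{-1/3}\log n).
 \label{eq:positive}
\end{equation}
The integral is at most $\eta^{-1}\int h\,\rmd x=2v/(a\eta)$.
For $i\notin I(\theta)$, part (a) shows that the positive part of $\log f(x_i;\theta)$ is at most
the sum of $\log(1+h(x_i;\mu_m,\sigma_m))$ over the moderate components.
So (\ref{eq:positive}) with $\eta=1$ gives (\ref{eq:up2}).

(c) Choose a component with the largest scale, say $e^{-t}$, where $t\ge T_n$.
At most $M-1$ observations are closer than $n^{-4}$ to the location of one of the other components,
and at these $f\le ve^{t+L_n}$. By (\ref{eq:narrow}), $f\le ve^t$ at any other observation indexed by $I(\theta)$,
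and $f\le e^{-at/2}$ at the remaining observations. Hence
\[
 \ell_n(\theta)\le(M-1)L_n+M(t+\log v)-(n-M)at/2\le(M-1)L_n-n^{3/2}.
\]
\qed

Next we bound the maximum of the likelihood from below.

\begin{lem}
 \label{lem:lower}
 For all large $n$,
 \begin{align}
  S_n&\ge(M-K)L_n+nE_0\log f_0-o(n),\label{eq:low1}\\
  S_n&\ge(M-k)L_n-\frac{n(\lambda_k+2\lambda_{k+1})}{a}-O(n)\qquad(1\le k\le M).\label{eq:low2}
 \end{align}
\end{lem}

\Proof
By assumption~\ref{as:cont} there are $c,r>0$ and points $z_m$ such that $f_m\ge c$ on $[z_m-r,z_m+r]$.
To \emph{place} the $m$-th component at $y$ with scale $\sigma$ means to take $\sigma_m=\sigma$ and $\mu_m=y-\sigma z_m$.
The component is then at least $c/\sigma$ on $[y-r\sigma,y+r\sigma]$.

Write $f_0$ with $K$ components, and let $\sigma_*$ be the largest of their scales.
Place the other $M-K$ components at $x_1,\dots,x_{M-K}$, with scale $b_n\sigma_*$ and weight $1/n$ each.
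Multiply the true weights by $1-(M-K)/n$. Since $b_n\to0$, this parameter is in $\Theta_{b_n}$ for large $n$.
Its log density is at least $L_n-O(\log n)$ at the first $M-K$ observations,
and at least $\log f_0-O(1/n)$ at the others. This gives (\ref{eq:low1}).

If $L_n<n$, then (\ref{eq:low2}) follows from (\ref{eq:low1}). Let $L_n\ge n$, and define radii
$\rho_0>\dots>\rho_{k-1}>1$ by
\[
 \rho_j\equiv(\lambda_j\lambda_{j+1}^2)^{1/a}.
\]
Place $k$ components at $0$, with scales $\rho_0/r,\dots,\rho_{k-1}/r$.
Place the others at $x_1,\dots,x_{M-k}$ with scale $b_n\rho_0/r$, and let all weights be $1/M$.
For large $n$ all scales lie in $[b_n\rho_0/r,\rho_0/r]$, so the constraint is satisfied.
The log density is at least $L_n-O(\log n)$ at the first $M-k$ observations.
At any observation it is at least $-\log\rho(x_i)-O(1)$, where $\rho(x_i)$ is the smallest of the radii which is
at least $|x_i|$. Such a radius exists by (\ref{eq:good}). Now
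\[
 \frac1n\sum_{i=1}^n\log\rho(x_i)\le\log\rho_{k-1}+\sum_{j=1}^{k-1}P_n(|x|>\rho_j)\log\rho_{j-1}.
\]
For $j\ge1$ we have $P_n(|x|>\rho_j)=O(\rho_j^{-a}+n^{-1/3})=O(1/\lambda_j)$ and $\log\rho_{j-1}=O(\lambda_j)$,
so the last sum is bounded. Since $\log\rho_{k-1}=(\lambda_k+2\lambda_{k+1})/a$, we obtain (\ref{eq:low2}).
\qed

Comparing lemma~\ref{lem:upper}(c) with (\ref{eq:low2}) for $k=1$, we see that
\begin{equation}
 \kappa_n(\hat\theta_n)\ge1\quad\text{for all large }n.
 \label{eq:one}
\end{equation}
The next lemma is proved by a compactness argument of the kind introduced by \citet{W1949}.

\begin{lem}
 \label{lem:criterion}
 If $\kappa_n(\hat\theta_n)\ge K$ for all large $n$, then $\dist(\hat\theta_n,\Theta_0)\to0$ and
 $f(\cdot\,;\hat\theta_n)\to f_0$ in $L^1$.
 Otherwise the fitted distribution does not converge weakly to $P_0$.
\end{lem}

\Proof
Every subsequence has a further subsequence along which the weights of $\hat\theta_n$ converge and each
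$(\mu_m,\sigma_m)$ converges in $[-\infty,\infty]\times[0,\infty]$. We work along such a subsequence.
Call a component \emph{stable} if its limit is in $\real\times(0,\infty)$, \emph{shrinking} if $\sigma_m\to0$,
and \emph{escaping} otherwise. Let $g$ be the subprobability density formed by the limits of the stable components
and of their weights. By (\ref{eq:envelope}), escaping components are uniformly bounded and tend to zero uniformly on compact sets.

Suppose that $\kappa_n(\hat\theta_n)<K$ along the subsequence. Then $K\ge2$ by (\ref{eq:one}), and $g\in\scrg_{K-1}$.
The fitted distribution converges vaguely to $g(x)\,\rmd x$ plus finitely many atoms.
By the definition of $K$ this limit is not $P_0$. This proves the second assertion.

Now suppose that $\kappa_n(\hat\theta_n)\ge K$. By (\ref{eq:up1}) and (\ref{eq:low1}),
\begin{equation}
 \liminf\frac1n\sum_{i\notin I(\hat\theta_n)}\log f(x_i;\hat\theta_n)\ge E_0\log f_0 .
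 \label{eq:wald}
\end{equation}
Let $g_n$ be the weighted sum of the stable and the escaping components, and fix $0<\eta\le1$.
For large $n$ and $i\notin I(\hat\theta_n)$, lemma~\ref{lem:upper}(a) gives
\[
 \log f(x_i;\hat\theta_n)\le\log(g_n(x_i)+\eta)+\sum_m\log\Bigl(1+\frac{h(x_i;\mu_m,\sigma_m)}\eta\Bigr),
\]
where the sum is over the components which are both shrinking and moderate.
The average of this sum over $i$ tends to zero by (\ref{eq:positive}), because the integral there is at most
\[
 2\sqrt\sigma\log\Bigl(1+\frac v{\sigma\eta}\Bigr)+\frac v\eta\int_{|z|>\sigma^{-1/2}}(1+|z|)^{-\beta}\,\rmd z,
\]
which tends to zero with $\sigma$.

The functions $g_n$ are uniformly bounded. By assumption~\ref{as:cont}, for $x$ outside a null set,
$g_n(y_n)\to g(x)$ whenever $y_n\to x$. Since $P_n$ converges weakly to $P_0$, the extended continuous mapping theorem
\citep[theorem 5.5]{B1968} gives $\int\log(g_n+\eta)\,\rmd P_n\to E_0\log(g+\eta)$.
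Omitting at most $M$ bounded terms does not change this limit.
Hence (\ref{eq:wald}) yields $E_0\log(g+\eta)\ge E_0\log f_0$.
Letting $\eta\downarrow0$ we get $E_0\log(g/f_0)\ge0$. Since $\int g\,\rmd x\le1$, Jensen's inequality forces $g=f_0$ almost everywhere.

It follows that the weights of the components which are not stable tend to zero,
and convergence in $L^1$ follows from Scheff\'e's lemma.
Replace all weights of $\hat\theta_n$, and the locations and scales of its stable components, by their limits.
The result is a point of $\Theta_0$ whose distance from $\hat\theta_n$ tends to zero.
As the first subsequence was arbitrary, the lemma is proved.
\qed

\subsection{Proof of theorems~\ref{thm:limit} and~\ref{thm:attained}}
\label{sec:deduce}

Let $L_n\ge\Lambda^+_{n,k}$, and let $\theta\in\Theta_{b_n}$ satisfy $\kappa_n(\theta)\ge k+1$.
By (\ref{eq:up2}) and (\ref{eq:low2}),
\[
 S_n-\ell_n(\theta)\ge L_n-\frac{n(\lambda_k+2\lambda_{k+1})}a-O(n)\ge\frac{n\lambda_{k+1}}a-O(n).
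\]
So $\theta$ is not an MLE when $n$ is large. This is theorem~\ref{thm:limit}(i).
Part (ii) follows from the case $k=K-1$ and lemma~\ref{lem:criterion}.

For theorem~\ref{thm:attained} we need to know that, for the density $f_*$ and $k<K$,
the construction behind (\ref{eq:low2}) is essentially the best possible.

\begin{lem}
 \label{lem:key}
 Let $f_1=\dots=f_M=f_*$ and $1\le k\le K-1$. With probability one, for all large $n$ and all
 $\theta\in\Theta_{b_n}$ with $\kappa_n(\theta)=k$,
 \[
  N_n(\theta)\ge\frac{n\{\lambda_k-(2\beta+1)\lambda_{k+1}\}}a-O(n).
 \]
\end{lem}

Assume this lemma for the moment. Let $1\le k\le K-1$ and $L_n\le\Lambda^-_{n,k}$,
and let $\theta\in\Theta_{b_n}$ satisfy $\kappa_n(\theta)=l$ with $1\le l\le k$.
We combine (\ref{eq:up2}), lemma~\ref{lem:key} for $l$, and (\ref{eq:low2}) for $k+1$:
\[
 \frac{S_n-\ell_n(\theta)}n\ge\frac{\lambda_l-(2\beta+1)\lambda_{l+1}}a-(k+1-l)\frac{L_n}n
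 -\frac{\lambda_{k+1}+2\lambda_{k+2}}a-O(1).
\]
If $l<k$, the right hand side is $(1+o(1))\lambda_l/a$.
If $l=k$, it is at least $(2+o(1))\lambda_{k+1}$, because $4\beta-(2\beta+1)-1=2a$.
In both cases $\theta$ is not an MLE when $n$ is large.
Together with (\ref{eq:one}) this proves theorem~\ref{thm:attained}(i).
Part (ii) follows from lemma~\ref{lem:criterion}, using (\ref{eq:one}) if $K=1$ and part (i) with $k=K-1$ if $K\ge2$.
The final assertion holds because $\Lambda^-_{n,M-1}\le\Lambda^-_{n,K-1}$ for $2\le K\le M$ and large $n$.

\subsection{Proof of lemma~\ref{lem:key}}
\label{sec:key}

Let $\|y\|$ be the distance from $y$ to the nearest integer, and let $\leb$ denote Lebesgue measure. Put
\[
 \delta_1\equiv\Bigl(1+\frac1{8M}\Bigr)\delta,\qquad \delta_2\equiv\Bigl(1+\frac1{4M}\Bigr)\delta .
\]

\subsubsection{Step 1 : Bounding the true density from below}

Write $f_0$ with $K$ components. By the minimality of $K$, their weights are positive and the pairs
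$(\mu_{0m},\sigma_{0m})$, $1\le m\le K$, are distinct. The union of their teeth in $[s,2s]$ is
\[
 V_s\equiv\bigcup_{m=1}^K\Bigl\{x\in[s,2s]\Bigm|\Bigl\|\varphi\Bigl(\frac{x-\mu_{0m}}{\sigma_{0m}}\Bigr)\Bigr\|\le\delta\Bigr\}.
\]

\begin{lem}
 \label{lem:true}
 There is $c_0>0$ such that $f_0\ge c_0s^{-\beta}$ on $V_s$ for all $s\ge1$. As $s\to\infty$,
 \[
  \leb(V_s)\ge\bigl(2K\delta-\delta/2-o(1)\bigr)s .
 \]
\end{lem}

\Proof
If $\|\varphi(z)\|\le\delta$, then (\ref{eq:kernel}) gives $f_*(z)\ge C_*e^{-1}(1+z^2)^{-\beta/2}$.
This implies the first assertion.

Let $(\mu,\sigma)\ne(\mu',\sigma')$, and let $p,p'$ be integers, not both zero. We claim that the polynomial
\[
 Q(x)\equiv p\,\varphi\Bigl(\frac{x-\mu}\sigma\Bigr)+p'\varphi\Bigl(\frac{x-\mu'}{\sigma'}\Bigr)
\]
is not constant. If it were, the coefficient of $x^4$ would give $p/\sigma^4=-p'/\sigma'^4\ne0$,
and the coefficient of $x^3$ would give $\mu=\mu'$.
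The coefficient of $(x-\mu)^2$ would then give $p/\sigma^2=-p'/\sigma'^2$, so that $\sigma=\sigma'$, a contradiction.

Thus $Q'$ is eventually monotone and bounded away from zero, and integration by parts gives
$s^{-1}\int_s^{2s}\exp(2\pi\sqrt{-1}\,Q(x))\,\rmd x\to0$.
By Weyl's criterion, if $x$ is uniform on $[s,2s]$, the pair
$(\varphi((x-\mu)/\sigma),\varphi((x-\mu')/\sigma'))$ modulo $1$ converges in law to the uniform distribution on the torus.
Therefore each of the $K$ sets in $V_s$ has measure $(2\delta+o(1))s$,
and the intersection of any two has measure $(4\delta^2+o(1))s$.
Since $\binom K2\cdot4\delta^2\le2M^2\delta^2=\delta/2$, the second assertion follows from Bonferroni's inequality.
\qed

\subsubsection{Step 2 : Bounding the region covered by a fitted component}

Let $z=(x-\mu)/\sigma$ and $c_1\equiv\cos(2\pi\delta)-\cos(2\pi\delta_1)>0$.
Since $\sigma^{-1}(1+z^2)^{-\beta/2}\le1/|x-\mu|$, the definition (\ref{eq:kernel}) gives
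\begin{equation}
 |x-\mu|\ge1,\ \|\varphi(z)\|\ge\delta_1\quad\Longrightarrow\quad
 \frac1\sigma f_*(z)\le C_*\exp\{-\exp(c_1z^2)\}.
 \label{eq:gap}
\end{equation}
For $w>0$ define
\[
 U_{s,w}(\mu,\sigma)\equiv\Bigl\{x\in[s,2s]\Bigm| |x-\mu|\le w+1\ \text{ or }\
 \Bigl\|\varphi\Bigl(\frac{x-\mu}\sigma\Bigr)\Bigr\|\le\delta_2\Bigr\}.
\]

\begin{lem}
 \label{lem:fitted}
 For all $s,w,\sigma>0$ and $\mu\in\real$, we have $\leb(U_{s,w}(\mu,\sigma))\le2\delta_2s+4\sigma+2w+2$.
\end{lem}

\Proof
Let $\chi(y)\equiv1_{\{\|y\|\le\delta_2\}}-2\delta_2$. This function has period $1$ and mean zero,
so its integral over any bounded interval is at most $1$ in absolute value.
On $[1,\infty)$ the function $1/\varphi'$ is positive, decreasing and less than $1$.
Substituting $y=\varphi(z)$ and using the second mean value theorem, we get
$|\int_J\chi(\varphi(z))\,\rmd z|\le1$ for every bounded interval $J\subset[1,\infty)$.
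By symmetry the same holds in $(-\infty,-1]$. Hence, for every bounded interval $J$,
\[
 \leb\{z\in J\mid\|\varphi(z)\|\le\delta_2\}\le2\delta_2\leb(J)+4 .
\]
Apply this to $J=[(s-\mu)/\sigma,(2s-\mu)/\sigma]$, multiply by $\sigma$, and add the length $2w+2$ of the central interval.
\qed

\subsubsection{Step 3 : Counting the observations which are not covered}

For $0\le j\le K-2$ define
\[
 s_j\equiv\Bigl(\frac{\lambda_j}{\lambda_{j+1}^3}\Bigr)^{1/a},\qquad
 w_j\equiv\frac{s_j}{\lambda_{j+1}},\qquad
 R_j\equiv\frac{s_j}{\lambda_{j+1}^2}.
\]
These numbers tend to infinity with $n$. For large $n$ we have $n^{1/a}\ge R_0>R_1>\dots>R_{K-2}$, and
\begin{equation}
 \log R_j=\frac{\lambda_{j+1}-(2\beta+1)\lambda_{j+2}}a .
 \label{eq:logR}
\end{equation}

\begin{lem}
 \label{lem:count}
 There is $c_2>0$ such that, with probability one, the following holds for all large $n$ and $0\le j\le K-2$.
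 Given at most $K-1$ moderate components with scales at most $R_j$, there are at least
 $c_2n\lambda_{j+1}^3/\lambda_j$ observations at which all of them are at most $\exp(-\lambda_j)$.
\end{lem}

\Proof
Write $s=s_j$ and $w=w_j$, and let $B$ be the rectangle $[-n^A,n^A]\times[n^{-A},R_j]$.
For $x\in[s,2s]$ and $(\mu,\sigma)\in B$, the partial derivatives of $\varphi((x-\mu)/\sigma)$ in $\mu$ and $\sigma$
are bounded by a fixed power of $n$. So there is a nonrandom set $B'\subset B$ with $n^{O(1)}$ points
such that every $(\mu,\sigma)\in B$ has a neighbor $(\mu',\sigma')\in B'$ with
\begin{equation}
 |\mu-\mu'|\le1,\qquad
 \sup_{x\in[s,2s]}\Bigl|\varphi\Bigl(\frac{x-\mu}\sigma\Bigr)-\varphi\Bigl(\frac{x-\mu'}{\sigma'}\Bigr)\Bigr|\le\delta_2-\delta_1 .
 \label{eq:net}
\end{equation}

Choose at most $K-1$ points of $B'$, and let $W$ be what remains of $V_s$ after their sets $U_{s,w}$ are removed.
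Since $R_j+w+1=o(s)$, lemma~\ref{lem:fitted} shows that the removed sets have total measure at most
\[
 \bigl(2(K-1)\delta_2+o(1)\bigr)s\le\bigl(2(K-1)\delta+\delta/2+o(1)\bigr)s,
\]
uniformly in the choice. By lemma~\ref{lem:true}, $\leb(W)\ge(\delta-o(1))s$.
With $c_2\equiv c_0\delta/4$ we obtain, for large $n$,
\[
 nP_0(W)\ge2c_2ns^{-a}=2c_2n\lambda_{j+1}^3/\lambda_j\ge2c_2(\log n)^3 .
\]
By Chernoff's bound, the probability that $W$ contains fewer than $c_2n\lambda_{j+1}^3/\lambda_j$ observations is at most
$\exp\{-c_2(\log n)^3/4\}$. There are only $n^{O(1)}$ sets $W$.
By the Borel--Cantelli lemma, with probability one, all of them contain at least that many observations when $n$ is large.

Now take the given components, and let $W$ correspond to their neighbors in $B'$.
Let $x\in W$, and let $(\mu,\sigma)$ be the parameter of one of the components.
By (\ref{eq:net}), $|x-\mu|\ge w\ge1$ and $z=(x-\mu)/\sigma$ satisfies $\|\varphi(z)\|\ge\delta_1$.
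Also $|z|\ge w/R_j=\log\lambda_j$. By (\ref{eq:gap}), the value of the component at $x$ is at most
$C_*\exp[-\exp\{c_1(\log\lambda_j)^2\}]$, which is less than $\exp(-\lambda_j)$ for large $n$.
\qed

\subsubsection{Step 4 : Finding an empty range of scales}

Let $\kappa_n(\theta)=k$ with $1\le k\le K-1$. By (\ref{eq:logR}) we have to show that
\begin{equation}
 N_n(\theta)\ge n\log R_{k-1}-O(n).
 \label{eq:goal}
\end{equation}
We sort the $k$ components which are not collapsed into $k+1$ classes.
\begin{itemize}
 \item Class $0$: the component is not moderate, or $\sigma_m>R_0$.
 \item Class $j$, for $1\le j\le k-1$: it is moderate and $R_j<\sigma_m\le R_{j-1}$.
 \item Class $k$: it is moderate and $\sigma_m\le R_{k-1}$.
\end{itemize}
At least one class is empty; let it be class $j$.
If $j\ge1$, then by (\ref{eq:envelope}) and lemma~\ref{lem:upper}(a), the collapsed components and
the components of classes $0,\dots,j-1$ are at most $v/R_{j-1}$ at every $x_i$ with $i\notin I(\theta)$.
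If $j\le k-1$, then the components of classes $j+1,\dots,k$ are moderate with scales at most $R_j$,
and lemma~\ref{lem:count} applies to them. We distinguish three cases, in which $c_3,c_4,c_5$ are positive constants.

Suppose that $j=k$. Then $f(x_i;\theta)\le v/R_{k-1}$ for all $i\notin I(\theta)$. Hence
$N_n(\theta)\ge(n-M)\log(R_{k-1}/v)$, which gives (\ref{eq:goal}).

Suppose that $1\le j\le k-1$. By (\ref{eq:logR}), $\log R_{j-1}\sim\lambda_j/a$.
So at least $c_2n\lambda_{j+1}^3/\lambda_j-M$ indices $i\notin I(\theta)$ satisfy
\[
 f(x_i;\theta)\le\max\{e^{-\lambda_j},v/R_{j-1}\}\le e^{-c_3\lambda_j}.
\]
Hence $N_n(\theta)\ge c_4n\lambda_{j+1}^3\ge c_4n\lambda_k^3$. This gives (\ref{eq:goal}), since $\log R_{k-1}\le\lambda_k/a$.

Suppose that $j=0$. Then every component is either collapsed or one of those to which lemma~\ref{lem:count} applies.
So at least $c_2\lambda_1^3-M$ indices $i\notin I(\theta)$ satisfy
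\[
 f(x_i;\theta)\le\max\{e^{-n},e^{-aT_n/2}\}.
\]
Since $T_n=n/\lambda_1$, we get $N_n(\theta)\ge c_5n\lambda_1^2$, and (\ref{eq:goal}) holds again.

This proves lemma~\ref{lem:key}, and with it theorem~\ref{thm:attained}.
\qed

\subsection{Proof of theorem~\ref{thm:exp}}
\label{sec:exp}

We apply subsection~\ref{sec:partition} with $\beta=3$, so that $a=2$.
Both tails of $f_0$ are exponential, and therefore $K=2$.
Choose $\gamma>0$ so small that both $P_0(x<-\gamma\lambda_1)$ and $P_0(x>\gamma\lambda_1)$ exceed $n^{-1/4}$ for large $n$.
By (\ref{eq:good}), each of these two half-lines then contains at least $\sqrt n$ observations.
Also $P_n(|x|>\gamma\lambda_1/2)\le n^{-\gamma'}$ for some $\gamma'>0$ and all large $n$.

Let $\theta\in\Theta_{b_n}$ satisfy $\kappa_n(\theta)=1$. By symmetry we may assume that the second component is the collapsed one.
If $\mu_1\ge-\gamma\lambda_1$, then the first component vanishes at $\sqrt n$ or more observations,
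and lemma~\ref{lem:upper}(a) gives $N_n(\theta)\ge(\sqrt n-2)T_n$.
If $\mu_1<-\gamma\lambda_1$, then (\ref{eq:envelope}) and lemma~\ref{lem:upper}(a) give
$f(x_i;\theta)\le2v/(\gamma\lambda_1)$ for all $i\notin I(\theta)$ with $|x_i|\le\gamma\lambda_1/2$.
In both cases $N_n(\theta)\ge n\lambda_2-O(n)$, and (\ref{eq:up2}) yields
\[
 \ell_n(\theta)\le L_n-n\lambda_2+O(n).
\]
On the other hand $S_n\ge-O(n)$ by (\ref{eq:low1}).
If $L_n/n-\lambda_2\to-\infty$, these bounds and (\ref{eq:one}) show that $\kappa_n(\hat\theta_n)=2$ for all large $n$.
Lemma~\ref{lem:criterion} gives strong consistency.

For the converse, the Borel--Cantelli lemma gives a constant $C$ such that, with probability one,
$\max_{i\le n}|x_i|\le C\lambda_1$ for large $n$.
So the proof of (\ref{eq:low2}) for $k=1$ works with $\rho_0=C\lambda_1$, and gives $S_n\ge L_n-n\lambda_2-O(n)$.
By (\ref{eq:up2}), $\ell_n(\theta)\le O(n)$ when $\kappa_n(\theta)=2$.
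If $\limsup_n(L_n/n-\lambda_2)=\infty$, then $\kappa_n(\hat\theta_n)<2$ infinitely often,
and lemma~\ref{lem:criterion} completes the proof.
\qed

\section{Conclusion}
\label{sec:conclusion}

Among the models satisfying assumptions~\ref{as:tail} and~\ref{as:cont} with $K\ge2$ true components,
the fastest rate compatible with strong consistency is
\[
 \log\frac1{b_n}=\frac{n\log_{K-1}n}{\beta-1}+O(n\log_Kn).
\]
It does not depend on the number $M\ge K$ of fitted components.
For the class of theorem~\ref{thm:tanaka}, where $\beta>2$ and $K=M\ge2$, there is a simple consequence.
The bound $b_n=n^{-n}$ gives an inconsistent estimator in every model of that class,
while for each $0<c<1$ the bound $b_n=n^{-cn}$ gives a strongly consistent estimator in some model of the class.
For the second statement take $M=2$ and $2<\beta<1+1/c$ in theorem~\ref{thm:attained}.
In particular, the failure at $\exp(-n^r)$, $r>1$, noted by \citet{T2006} does occur throughout the class.

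The statement that every rate faster than exponential fails is correct under an additional condition.
Suppose that $K\ge2$ and that some density $g\in\scrg_{K-1}$ has $E_0\log g>-\infty$, as is the case for normal mixtures.
The proof of (\ref{eq:low1}), with $g$ in place of $f_0$, gives $S_n\ge(M-K+1)L_n-O(n)$.
By (\ref{eq:up2}) and lemma~\ref{lem:criterion}, the MLE is then inconsistent whenever $L_n/n$ is unbounded.
So a faster rate is possible only if every mixture with fewer components is at infinite Kullback--Leibler divergence from the truth.

For $K\ge2$, theorems~\ref{thm:limit}--\ref{thm:exp} remain true under the constraint $\min_m\sigma_m\ge b_n$ of \citet{TT2006}.
Two changes are needed. The components placed at observations in lemma~\ref{lem:lower} receive the scale $b_n$,
and $(M-1)L_n$ becomes $ML_n$ in lemma~\ref{lem:upper}(c).
Then (\ref{eq:one}) still holds when $L_n=O(n\log n)$, which covers the positive results,
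and for $K\ge2$ the negative results do not require it.

We have not determined the exact second order term in theorem~\ref{thm:attained},
nor whether the limit (\ref{eq:limit}) can be attained with unimodal components when $K\ge3$.

\end{document}
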